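# Exact semi-local convergence criteria for a Newton-like method under Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the Newton-like method considered by Wang and Wu on the real line and by Argyros and George in Banach spaces, assuming that the derivative is invertible at the starting point. The data are a bound $\eta$ on the first Newton step, a bound $\alpha$ on the parameters of the method, and the center-Lipschitz and Lipschitz constants $L_0\le L$ of the normalized derivative. In Banach spaces we give a convergence criterion which contains the theorem of Argyros and George and holds whenever $2L\eta+4\alpha^2\eta^2\le1$. For $L_0=L$ the criterion is also necessary over the class of all Banach spaces, and its error bounds are attained at every step. On the real line we give a necessary and sufficient criterion for all $L_0\le L$, for bounded parameters on which $\alpha$ is only a one-sided bound. Two examples are included.

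*2020 Mathematics Subject Classification.* 65J15, 65H05, 47J25.

*Key words and phrases.* Newton-like method, semi-local convergence, center-Lipschitz condition, majorizing sequence.

## 1. INTRODUCTION

Let $X,Y$ be Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be Fréchet-differentiable. A solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

is usually computed by Newton's method

$$v_{n+1}=v_n-F'(v_n)^{-1}F(v_n). \tag{1.2}$$

The subject of this paper is the Newton-like method

$$x_{n+1}=x_n-A_n^{-1}w_n,\qquad w_n=F'(x_n)^{-1}F(x_n),\qquad A_n=I+\alpha_n(w_n), \tag{1.3}$$

with parameters $\alpha_n:X\to L(X,X)$. We write $\|\alpha_n\|\le\alpha$ if $\|\alpha_n(v)\|\le\alpha\|v\|$ for each $v$. On the real line $\alpha_n$ is a number, and the step is $-F(x_n)/(F'(x_n)+\alpha_nF(x_n))$.

Let $\eta\ge\|w_0\|$, and let $L_0\le L$ be center-Lipschitz and Lipschitz constants of $F'(x_0)^{-1}F'$. Wang and Wu [12] proved convergence on the real line when $2L\eta\le1$ and $\alpha\le L/2$. Argyros and George [2] showed that $L$ may be computed on a smaller set. They also proved a Banach space theorem, which needs a bound on $F'$ and gives only linear error bounds when $\alpha>0$. Method (1.3) can also be viewed as an inexact Newton method, for which sufficient criteria are found in [4, 7, 8, 11].

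We obtain the following results.

- In Banach spaces, the method converges under a scalar condition (C), which holds in particular if $2L\eta+4\alpha^2\eta^2\le1$ (Theorem 2.3). No bound on $F'$ is needed. The main theorem of [2] follows, with quadratic convergence (Proposition 2.1).
- For $L_0=L$, condition (C) is necessary and the error bounds are optimal (Theorem 2.4). So no criterion in terms of $L,\eta,\alpha$ that is valid in all Banach spaces can be weaker.
- On the real line, we find the exact convergence domain in terms of $L_0,L,\eta,\alpha$, for bounded parameters on which $\alpha$ is a one-sided bound (Theorem 2.2). For $L_0=L$ it has a closed form and is also exact for the two-sided bound $|\alpha_n|\le\alpha$.

For $L_0<L$ and a two-sided bound we prove sufficiency only. As in [2], the derivative at the starting point must be invertible.

Section 2 gives the convergence analysis, and Section 3 gives the examples.

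## 2. SEMI-LOCAL CONVERGENCE ANALYSIS

We begin with the majorizing sequences. Throughout, $0<L_0\le L$, $\eta>0$ and $\alpha\ge0$. Fix $\tau_0\in[0,1/L_0)$, the usual choice being $\tau_0=0$, and set

$$\delta_0=\eta,\qquad \tau_{n+1}=\tau_n+\delta_n,\qquad \delta_{n+1}=\frac{L\delta_n^2}{2(1-L_0\tau_{n+1})}. \tag{2.1}$$

This is the majorant of Argyros [1] for Newton's method. A further sequence will bound the distance between the iterates (1.3) and (1.2). For $\tau,\delta,\rho\ge0$ let

$$\pi=\frac{L\rho(\delta+\rho/2)}{1-L_0(\tau+\rho)},\qquad u=\delta+\rho+\pi,\qquad H(\tau,\delta,\rho)=\pi+\frac{\alpha u^2}{1-\alpha u}, \tag{2.2}$$

with $H=\infty$ if $\rho=\infty$ or if a denominator is not positive. The function $H$ is non-decreasing in its arguments and in $L_0,L,\alpha$. Define

$$\rho_0=0,\qquad \rho_{n+1}=H(\tau_n,\delta_n,\rho_n), \tag{2.3}$$

and denote the corresponding values of $\pi,u$ by $\pi_n,u_n$. When $\rho_{n+1}$ is finite,

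$$s_n:=\rho_n+\delta_n+\rho_{n+1}=\frac{u_n}{1-\alpha u_n},\qquad \rho_{n+1}=\pi_n+\alpha u_ns_n. \tag{2.4}$$

Our criterion is

$$L_0\tau_n<1\ \text{ and }\ \rho_n<\infty\ \text{ for each } n,\qquad \lim_{n\to\infty}\rho_n=0. \tag{C}$$

**Lemma 2.1.** *(a) If $L_0\tau_n<1$ for each $n$, then $\tau_n$ increases to some $\tau^*\le1/L_0$ and $\delta_n$ decreases to $0$. If also $L_0\tau^*<1$, then (C) holds if and only if there are $N$ and $\bar\rho\in(0,\infty)$ with*

$$\rho_N\le\bar\rho,\qquad H(\tau^*,\delta_N,\bar\rho)\le\bar\rho. \tag{2.5}$$

*(b) If $\tau_0=0$ and*

$$2L\eta+4\alpha^2\eta^2\le1, \tag{2.6}$$

*then (C) holds and $\tau_n+\rho_n\le2\eta$ for each $n$. If in addition $\alpha>0$, then $L_0\tau^*<1$.*

*Proof.* (a) If $\delta_{n+1}\ge\delta_n$ for one $n$, then (2.1) gives the same for all later $n$, and $\tau_n$ is unbounded. This proves the first assertion.

Assume (2.5). By monotonicity, $\rho_n\le\bar\rho$ for $n\ge N$, so $\ell=\limsup\rho_n$ satisfies $\ell\le H(\tau^*,0,\ell)$. The quotient $H(\tau^*,0,\rho)/\rho$ is non-decreasing in $\rho$, and it is less than $1$ at $\bar\rho$ because $\delta_N>0$. Hence $\ell=0$.

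Conversely, $H(\tau^*,0,\rho)=O(\rho^2)$. Thus (C) gives (2.5) on choosing first $\bar\rho$ small and then $N$ large.

(b) By monotonicity and scaling we may take $L_0=L=1$. Put $\sigma=\sqrt{1-2\eta}$ and $b_n=1-\tau_n$. The quantity $b_n^2-2b_n\delta_n$ is invariant under (2.1). Therefore $\delta_n=\delta(b_n)$, where $\delta(b)=(b^2-\sigma^2)/(2b)$, and $b_n$ decreases strictly to $\sigma$. If $\alpha=0$, then $\rho_n=0$ and $\tau^*=2\eta/(1+\sigma)$, and we are done.

Otherwise $0<\sigma<1$, and by monotonicity we may take $\alpha\eta=\sigma/2$. Then $b_1=(1+\sigma^2)/2$. Set

$$\omega=\frac{\rho_1}{\eta}=\frac{\sigma}{2-\sigma},\qquad d=\frac{\delta_1}{\eta}=\frac{1-\sigma^2}{2(1+\sigma^2)},\qquad \lambda=\frac65d .$$

Note that $\rho_1<\sigma$. We shall prove that

$$H(1-b,\delta(b),\rho_1)<\rho_1\qquad\text{for each } b\in[\sigma,b_1]. \tag{2.7}$$

First we show that $\pi\le\lambda\rho_1$ at these arguments. This is equivalent to

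$$(1+2\lambda)\rho_1\le(2\lambda-1)b+\frac{\sigma^2}{b},\qquad\text{where } 2\lambda-1=\frac{1-11\sigma^2}{5(1+\sigma^2)}. \tag{2.8}$$

If $\sigma^2\le1/30$, then $2\lambda-1>1/9$, so the right side is at least $2\sigma/3$. The left side is at most $\frac{11}{5}\cdot\frac{5\sigma}{18}<2\sigma/3$.

If $\sigma^2>1/30$, then $(2\lambda-1)b_1^2\le\sigma^2$, so the right side of (2.8) decreases on $(0,b_1]$. It is then enough to consider $b=b_1$, where

$$\frac{\pi}{\rho_1}=d\left(1+\frac{\sigma(1-\sigma)^2}{1-\sigma+\sigma^2}\right)\le d\left(1+\frac{4/27}{3/4}\right)<\lambda .$$

It follows that $u\le y\eta$ with $y=d+(1+\lambda)\omega$. Put $Q=1+2\omega+5\omega^2$. Then $d=(1-\omega)(1+3\omega)/(2Q)$, and so

$$\lambda=\frac{(1-\omega)(6+18\omega)}{10Q},\qquad 1-y=\frac{(1-\omega)(5-\omega+32\omega^2)}{10Q}.$$

Since $0<5-\omega+32\omega^2\le5Q$, we have $(1+\omega)/2\le y<1$. Using $1+y\ge(3+\omega)/2$, we get

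$$1-y^2-\lambda\ge\frac{1-\omega}{20Q}\left[(3-35\omega+105\omega^2)+\omega(1-10\omega+32\omega^2)\right]>0,$$

because both quadratics have negative discriminant. Also $\alpha u^2/(1-\alpha u)\le y^2\rho_1$, as $y<1$. Thus $H\le(\lambda+y^2)\rho_1$, which proves (2.7).

By (2.7), $\rho_n\le\rho_1$ for each $n$. The case $b=\sigma$ gives (2.5) with $\bar\rho=\rho_1$ and $N$ large. Finally, $\tau^*+\rho_1=\eta\left(\frac{2}{1+\sigma}+\frac{\sigma}{2-\sigma}\right)\le2\eta$. □

We treat the real line first. Let $F$ be differentiable on an interval containing $I_0=[x_0-2\eta,x_0+2\eta]$. The hypotheses are

$$F'(x_0)\ne0,\qquad |F(x_0)|\le\eta|F'(x_0)|, \tag{2.9}$$

$$|F'(x)-F'(x_0)|\le L_0|F'(x_0)|\,|x-x_0|,\qquad |F'(x)-F'(y)|\le L|F'(x_0)|\,|x-y|. \tag{2.10}$$

The iteration stops if it meets a zero of $F$. In this notation the result of [12], as quoted in [2], reads as follows.

**Theorem 2.1.** *Suppose that (2.9) holds and that (2.10) holds on the domain of $F$. If $2L\eta\le1$ and $|\alpha_n|=\alpha\le L/2$, then method (1.3) converges to a zero of $F$.*

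Theorem 2.2 of [2] has the same two inequalities, with $L$ computed within distance $1/L_0$ of $x_0$. We admit the larger class of parameters

$$\sup_n|\alpha_n|<\infty,\qquad a_n:=\alpha_n\operatorname{sgn}\big(F(x_n)F'(x_n)\big)\ge-\alpha. \tag{2.11}$$

Thus $\alpha$ restricts only those parameters which lengthen the Newton step.

Suppose that $2L_0\eta\le1$ and $2\alpha\eta<1$. Let $P(t)=\eta-t+L_0t^2/2$, let $p^*\le2\eta$ be its smallest zero, and let $\nu=(L-L_0)/(L+L_0)$. For $p\in[0,p^*)$ define

$$u=\frac{P(p)}{1-L_0p},\qquad w=\frac{\alpha u^2}{1-\alpha u},\qquad z=p+w,\qquad q=z+u,$$

$$r=\max\Big\{z,\ p+\frac{L-L_0}{2L}(q-p),\ \nu q\Big\},\qquad m=\min\{r,\ p/\nu\},$$

with $m=r$ if $\nu=0$. Since $p+2u=(2\eta-p)/(1-L_0p)\le2\eta$, we have

$$0\le w<u\le\eta,\qquad q<2\eta,\qquad u=\frac{q-p}{1+\alpha(q-p)}. \tag{2.12}$$

Also $p\le m\le r\le q$. Finally, set

$$\Gamma(p)=\frac L2(u^2+w^2)-\frac{L-L_0}{2}(m-z)^2-\frac{L+L_0}{2}(r-z)^2-(1-L_0p)(u-w). \tag{2.13}$$

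**Lemma 2.2.** *Call $\varphi:[p,q]\to\mathbb R$ admissible if it is $L$-Lipschitz and $|\varphi(t)-1|\le L_0t$. The maximum of*

$$J(\varphi)=\int_p^q\varphi(t)\,dt-u\,(\varphi(p)+\varphi(q))$$

*over admissible functions is $\Gamma(p)$. It is attained by a function $\varphi_p$ with $\varphi_p(p)=1-L_0p$.*

*Proof.* Let $\varphi_p$ start at $1-L_0p$ and have slopes $L$, $L_0$, $-L$ on $[p,m]$, $[m,r]$, $[r,q]$. On $[p,r]$ it equals $\min\{1-L_0p+L(t-p),\,1+L_0t\}$. Hence

$$\varphi_p(q)-(1-L_0q)=\min\{2L(r-p)-(L-L_0)(q-p),\ (L+L_0)r-(L-L_0)q\}.$$

By the definition of $r$ this is non-negative, and it is zero if $r>z$. As $\varphi_p$ is concave, it is admissible.

Next, $m-p<u$. If $r=z$, this follows from $m-p\le w$. If $r>z$, then $\varphi_p(q)<\varphi_p(p)$, so $m-p<q-r<u$.

Let $\varphi$ be admissible and put $\psi=\varphi-\varphi_p$. Then $\psi\le\psi(p)$ on $[p,m]$, $\psi\le0$ on $(m,r)$, and $\psi\le\psi(q)$ on $[r,q]$. Therefore

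$$J(\varphi)-J(\varphi_p)\le(m-p-u)\psi(p)+(z-r)\psi(q)\le0,$$

because $\psi(p)\ge0$, and $\psi(q)\ge0$ when $r>z$. Integration by parts gives

$$J(\varphi_p)=(w-u)\varphi_p(p)+\int_p^q(z-t)\varphi_p'(t)\,dt=\Gamma(p).\qquad\square$$

The next proof reduces convergence to the absence of two-cycles. For the iteration of a single continuous map, this principle is due to Coppel [5].

**Theorem 2.2.** *Method (1.3) is well defined and converges to a zero of $F$, for every real function satisfying (2.9) and (2.10) on $I_0$ and all parameters satisfying (2.11), if and only if*

$$2L_0\eta\le1,\qquad 2\alpha\eta<1,\qquad \Gamma(p)<0\ \text{ for each } p\in[0,p^*). \tag{R}$$

*Under (R) the iterates remain in $I_0$, the zero is unique in $I_0$, and the convergence is quadratic if $2L_0\eta<1$.*

*Moreover, with $a=\alpha\eta$, condition (R) holds if*

$$2L_0\eta\le1,\qquad a<\frac12,\qquad L\eta<\Psi(a):=\frac{2(1-a)(1-2a)}{1-2a+2a^2}. \tag{2.14}$$

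*If $L_0=L$, then (2.14) is equivalent to (R), and it remains necessary when only parameters with $|\alpha_n|\le\alpha$ are admitted.*

*Proof. Sufficiency.* After a translation, a reflection and a scaling of $F$, we may assume $x_0=0$, $F'(0)=1$ and $-\eta\le F(0)<0$. The numbers $a_n$ are unchanged. Now $F'>0$ on $(-2\eta,2\eta)$ and $F\ge-P$ on $[0,2\eta]$. So $F$ has exactly one zero $x^*$ in $I_0$, and $0<x^*\le p^*$.

Put $V=|F|/F'$, which is continuous on $[0,2\eta)$. If $\alpha V(x_n)<1$, the step from $x_n$ is directed towards $x^*$ and has length

$$\frac{V(x_n)}{1+a_nV(x_n)}\le\frac{V(x_n)}{1-\alpha V(x_n)}. \tag{2.15}$$

For $p\in[0,x^*)$ we have $V(p)\le u$, so $T(p):=p+V(p)/(1-\alpha V(p))\le q<2\eta$. We claim that

$$V(y)<\frac{y-p}{1+\alpha(y-p)}\qquad\text{whenever } 0\le p<x^*\le y\le T(p). \tag{2.16}$$

Denote the right side by $\kappa$. The inequality $y\le T(p)$ means $V(p)\ge\kappa$. If also $V(y)\ge\kappa$, then $F(y)-F(p)\ge\kappa(F'(p)+F'(y))$. Put $\theta=(y-p)/(q-p)\le1$. The function $\varphi(t)=F'(p+\theta(t-p))$ is positive and admissible, and by (2.12)

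$$\int_p^q\varphi\,dt=\frac{F(y)-F(p)}{\theta}\ge\frac{q-p}{1+\alpha(y-p)}(\varphi(p)+\varphi(q))\ge u\,(\varphi(p)+\varphi(q)).$$

Lemma 2.2 now gives $\Gamma(p)\ge0$, contrary to (R). This proves (2.16).

Assume that no iterate equals $x^*$. Let $p_n$ be the last of $x_0,\dots,x_n$ lying to the left of $x^*$. By induction, $x_{n+1}$ is defined and

$$p_n<x_{n+1}\le T(p_n). \tag{2.17}$$

Indeed, if $x_n=p_n$, this follows from (2.15). Otherwise $x^*<x_n\le T(p_n)$. Then (2.16) shows that $\alpha V(x_n)<1$ and that the step to the left is shorter than $x_n-p_n$. In particular, the non-decreasing sequence $p_n$ has a limit $\bar p\le x^*$.

If the iterates eventually stay on one side of $x^*$, they converge monotonically. Their steps tend to zero and $\{a_n\}$ is bounded, so $V(x_n)\to0$. Hence the limit is $x^*$.

Otherwise $x_{n+1}<x^*<x_n<2\eta$ for infinitely many $n$. Along a subsequence of these indices, $x_{n+1}\to\bar p$ and $x_n\to y$. If $\bar p<x^*$, then $y\in[x^*,T(\bar p)]$, and (2.15) gives in the limit $V(y)\ge(y-\bar p)/(1+\alpha(y-\bar p))$. This contradicts (2.16). So $\bar p=x^*$, whence $T(p_n)\to x^*$, and (2.17) gives $x_n\to x^*$.

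If $2L_0\eta<1$, then $F'(x^*)>0$. The Newton point of $x_n$ is within $O(|x_n-x^*|^2)$ of $x^*$, and $x_{n+1}$ differs from it by $O(V(x_n)^2)=O(|x_n-x^*|^2)$. So the convergence is quadratic.

*Necessity.* Take $x_0=0$. If $2L_0\eta>1$, then $F=-P$ has no zero. If $2\alpha\eta\ge1$, then $F(x)=x-\eta$ and $a_n=-1/(2\eta)$ produce the cycle $0,2\eta,0,\dots$

Now suppose that the first two conditions in (R) hold, but $\Gamma(p)\ge0$ for some $p$. The constant $1-L_0p$ is admissible and has $J<0$. Hence some convex combination $\varphi$ of this constant and $\varphi_p$ has $J(\varphi)=0$. Define $F$ by $F(0)=-\eta$ and

$$F'(t)=1-L_0t\ \ (t\le p),\qquad F'(t)=\varphi(t)\ \ (p\le t\le q),\qquad F'(t)=\varphi(q)\ \ (t\ge q).$$

Then (2.9) and (2.10) hold, $F(p)=-uF'(p)$, and $F(q)=uF'(q)$. With $a_n=-\alpha$ the method exchanges $p$ and $q$.

If $p>0$, choose an integer $k$ with $p/k\le\min_{[0,p]}V$. The parameters $a_n=k/p-1/V(x_n)\ge0$ lead from $0$ to $p$ in $k$ equal steps. Thus the method enters a two-cycle.

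*The closed form.* We have $\eta(1-L_0p)^2-P(p)=(1-2L_0\eta)(p-L_0p^2/2)\ge0$, so $u\le\eta(1-L_0p)$. Also $w/u\le\omega:=a/(1-a)$. Dropping the two middle terms of (2.13) gives

$$2\Gamma(p)\le u(1-L_0p)\left[L\eta(1+\omega^2)-2(1-\omega)\right].$$

The bracket is negative exactly when $L\eta<\Psi(a)$. If $L_0=L$, equality holds at $p=0$. The counterexample for $p=0$, like the first two, uses only $|\alpha_n|\le\alpha$. □

**Remark 2.1.** (a) The conditions in Theorem 2.1 and in [2, Theorem 2.2] imply $L\eta\le1/2$ and $a\le1/4$. The function $\Psi$ decreases on $[0,1/2]$ and $\Psi(1/4)=6/5$, so (2.14) is strictly weaker.

(b) Let $L_0=L$ and $2L\eta=1$, a case in which $F'(x^*)$ may vanish. The exact range is then $\alpha<\frac{5-\sqrt7}{3}L\approx0.7847L$, in place of $\alpha\le L/2$.

(c) For Newton's method, (2.14) reads $2L_0\eta\le1$ and $L\eta<2$. So on the real line the limit $2L_0\eta=1$ is reached whenever $L<4L_0$. The Banach space criterion $\big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\big)\eta\le4$ of [3] reaches it only for $L=L_0$.

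We now pass to Banach spaces, and write $U(c,R)$ and $\bar U(c,R)$ for open and closed balls. The proof compares (1.3) with the exact Newton sequence, a device familiar from the study of rounding errors [10, 13]. The usual choice below is $c=x_0$ and $\tau_0=0$.

**Theorem 2.3.** *Suppose that (C) holds. Let $R\ge\sup_n(\tau_n+\rho_n)$, let $\bar U(c,R)\subseteq D$, and let $F'(c)$ be invertible. Suppose that, for all $x,y\in\bar U(c,R)$,*

$$\|F'(c)^{-1}(F'(x)-F'(c))\|\le L_0\|x-c\|,\qquad \|F'(c)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{2.18}$$

*and that*

$$\|x_0-c\|\le\tau_0,\qquad \|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|\alpha_n\|\le\alpha. \tag{2.19}$$

*Then method (1.3) is well defined, stays in $\bar U(c,R)$, and converges to a solution $x^*\in\bar U(c,\tau^*)$ of (1.1). Moreover,*

$$\|x_{n+1}-x_n\|\le s_n,\qquad \|x_n-x^*\|\le\tau^*-\tau_n+\rho_n. \tag{2.20}$$

*If $L_0\tau^*<1$, then*

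$$\|x_{n+1}-x^*\|\le\Big(\frac{L}{2(1-L_0\tau^*)}+\alpha+o(1)\Big)\|x_n-x^*\|^2. \tag{2.21}$$

*If $L_0(\tau^*+R)<2$, then $x^*$ is the only solution in $\bar U(c,R)$.*

*Proof.* Replacing $F$ by $F'(c)^{-1}F$ does not change the iterates, so let $F'(c)=I$. For $x,y\in\bar U(c,R)$ we have the standard estimates [9]

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac L2\|y-x\|^2,\qquad \|F'(x)^{-1}\|\le\frac1{1-L_0\|x-c\|}, \tag{2.22}$$

the second when $L_0\|x-c\|<1$.

Let $\{v_n\}$ be the Newton sequence with $v_0=x_0$. By (2.1), (2.22) and induction,

$$\|v_n-c\|\le\tau_n,\qquad \|v_{n+1}-v_n\|\le\delta_n,\qquad \|F(v_{n+1})\|\le L\delta_n^2/2.$$

Hence $v_n$ converges to a solution $x^*\in\bar U(c,\tau^*)$, and $\|v_n-x^*\|\le\tau^*-\tau_n$.

We show by induction that

$$\|x_n-v_n\|\le\rho_n. \tag{2.23}$$

This holds for $n=0$. If it holds for $n$, then $\|x_n-c\|\le\tau_n+\rho_n<1/L_0$, so $F'(x_n)$ is invertible. Put $z_n=x_n-w_n$. Since $F(v_n)+F'(v_n)(v_{n+1}-v_n)=0$,

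$$F'(x_n)(v_{n+1}-z_n)=\big[F(x_n)+F'(x_n)(v_n-x_n)-F(v_n)\big]+\big[F'(x_n)-F'(v_n)\big](v_{n+1}-v_n).$$

The right side has norm at most $L\rho_n^2/2+L\rho_n\delta_n$. Therefore

$$\|z_n-v_{n+1}\|\le\pi_n,\qquad \|w_n\|\le\rho_n+\delta_n+\pi_n=u_n.$$

As $\alpha u_n<1$, the operator $A_n$ is invertible, and

$$\|x_{n+1}-z_n\|=\|A_n^{-1}\alpha_n(w_n)w_n\|\le\frac{\alpha\|w_n\|^2}{1-\alpha\|w_n\|}. \tag{2.24}$$

Adding the bounds for $\|x_{n+1}-z_n\|$ and $\|z_n-v_{n+1}\|$ gives (2.23) for $n+1$. Convergence and (2.20) follow from (2.23) and the triangle inequality.

Put $\varepsilon_n=\|x_n-x^*\|$. By (2.22),

$$\|z_n-x^*\|\le\frac{L\varepsilon_n^2}{2(1-L_0(\tau_n+\rho_n))}.$$

If $L_0\tau^*<1$, this gives $\|w_n\|\le(1+o(1))\varepsilon_n$, and (2.24) yields (2.21).

Finally, let $y^*\in\bar U(c,R)$ be a solution and put $S=\int_0^1F'(x^*+\theta(y^*-x^*))\,d\theta$. Then $S(y^*-x^*)=0$ and $\|I-S\|\le L_0(\tau^*+R)/2$. If this bound is less than $1$, then $y^*=x^*$. □

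For $L_0=L$, neither (C) nor (2.20) can be improved. The rule for $B(e_i,e_j)$ in the next proof is modelled on the description of Newton's method by the dimension (Strahler number) of trees in [6].

**Theorem 2.4.** *Let $L_0=L$ and $\tau_0=0$. There are a quadratic operator $F:\ell^1\to\ell^1$ and linear parameters $\alpha_n$, satisfying (2.19) with $c=x_0=0$ and (2.18) on the whole space, with the following properties.*

*(a) If (C) holds, then both estimates in (2.20) are equalities for each $n$.*

*(b) If (C) fails, then method (1.3) is undefined at some step or does not converge to a solution.*

*Proof.* Denote the unit vectors of real $\ell^1$ by $e_0,g_0,e_1,g_1,\dots$ Define a symmetric bilinear map $B$ as follows, where $i<j$ in the first line:

$$B(e_i,e_j)=e_j,\qquad B(e_i,g_j)=B(g_i,g_j)=g_j,\qquad B(g_i,e_j)=0,$$

$$B(e_j,e_j)=e_{j+1},\qquad B(e_j,g_j)=g_{j+1},\qquad B(g_j,g_j)=-g_{j+1}.$$

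Then $\|B(x,y)\|\le\|x\|\|y\|$. Let

$$F(x)=x-\eta e_0-\tfrac L2B(x,x).$$

Since $F'(x)=I-LB(x,\cdot)$, the hypotheses on $F$ hold.

If $t$ is the sum of the $e$-coordinates of $x$, the same sum for $F(x)$ is $t-\eta-Lt^2/2$. So $F$ has no zero when $2L\eta>1$. In that case (C) fails by Theorem 2.3, and (b) holds with $\alpha_n=0$.

Now let $2L\eta\le1$, so that $b_n=1-L\tau_n>0$ for each $n$. Put $v_n=\sum_{i<n}\delta_ie_i$. Then

$$\tfrac12B(v_n,v_n)=\sum_{j<n}\big(\tau_j\delta_je_j+\tfrac12\delta_j^2e_{j+1}\big),$$

and (2.1) gives $F(v_n)=-b_n\delta_ne_n$.

Let $\phi_n$ be the functional equal to $1$ at $e_n$ and $g_{n+1}$, to $-1$ at $g_n$, and to $0$ at the other unit vectors. Define

$$\alpha_n(x)y=\alpha\,\phi_n(x)\phi_n(y)\,g_{n+1},$$

so that $\|\alpha_n\|\le\alpha$. We claim that, as long as $\rho_n<\infty$,

$$x_n=v_n+\rho_ng_n. \tag{2.25}$$

This holds for $n=0$. If it holds for $n$, then

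$$F(x_n)=-b_n\delta_ne_n+b_n\rho_ng_n+\tfrac L2\rho_n^2g_{n+1},$$

$$F'(x_n)e_n=b_ne_n-L\rho_ng_{n+1},\qquad F'(x_n)g_n=b_ng_n+L\rho_ng_{n+1},\qquad F'(x_n)g_{n+1}=(b_n-L\rho_n)g_{n+1}.$$

If $b_n-L\rho_n>0$, then $F'(x_n)$ is invertible by (2.22), and substitution shows that

$$w_n=-\delta_ne_n+\rho_ng_n-\pi_ng_{n+1},\qquad A_ny=y-\alpha u_n\phi_n(y)g_{n+1}.$$

If also $\alpha u_n<1$, then $A_n$ is invertible. By (2.4) it maps $\delta_ne_n-\rho_ng_n+\rho_{n+1}g_{n+1}$ to $-w_n$. This vector is therefore $x_{n+1}-x_n$, which proves (2.25) for $n+1$ and shows that $\|x_{n+1}-x_n\|=s_n$.

Under (C) the limit is $x^*=\sum_i\delta_ie_i$, and (a) follows. If every $\rho_n$ is finite but $\rho_n\not\to0$, then $s_n\not\to0$ and the iterates diverge.

It remains to treat the case in which $\rho_{n+1}=\infty$ for some $n$. List the denominators $b_k-L\rho_k$ and $1-\alpha u_k$, $k\le n$, in their order of occurrence, and regard them as functions of $\alpha$. All are positive at $0$. By monotonicity and continuity, they are all positive exactly on an interval $[0,\alpha')$ with $\alpha'\le\alpha$. The first one which is not positive at $\alpha'$ is continuous there, so it is zero.

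Use $\alpha'$ in the definition of the parameters. Then $F'(x_k)g_{k+1}=0$ or $A_kg_{k+1}=0$ for some $k\le n$, and the method is undefined at that step. □

We finish by deriving [2, Theorem 2.3], whose hypotheses are as follows. One has $\|F'(x_0)^{-1}\|\le\beta$, $\|F(x_0)\|\le\eta_0$ and $\|\alpha_n\|\le\alpha$. (The bound $\eta_0$ is printed for $F'(x_0)$ in [2, (2.43)], but is used for $F(x_0)$.) The iterate $x_1$ exists, and $\|x_1-x_0\|\le t_1$ with $t_1>0$. On $D_1=D\cap U(x_0,1/(\beta\ell_0))$, the derivative has center-Lipschitz constant $\ell_0$, Lipschitz constant $2K$ and norm at most $M$.

Four scalar conditions in [2, Lemma 2.1], among them $\alpha<K/M$, ensure that the sequence

$$t_0=0,\qquad d_n=t_{n+1}-t_n,\qquad d_{n+1}=\frac{\beta[Kd_n+\alpha(Mt_n+\eta_0)]\,d_n}{1-\beta[\ell_0t_{n+1}+\alpha(Mt_{n+1}+\eta_0)]} \tag{2.26}$$

has positive denominators and a finite limit $t^*$. We use only this consequence of them. Finally, $\bar U(x_0,t^*)\subseteq D_1$.

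**Proposition 2.1.** *Under these hypotheses, Theorem 2.3 applies to $x_1,x_2,\dots$ with $c=x_0$ and $R=t^*$. Its bounds satisfy $s_n\le t_{n+2}-t_{n+1}$ and $\tau^*-\tau_n+\rho_n\le t^*-t_{n+1}$. The solution is unique in $\bar U(x_0,t^*)$, and the convergence is quadratic.*

*Proof.* Put $L=2\beta K$ and $L_0=\min\{\beta\ell_0,L\}$. Then (2.18) holds and $L_0t^*<1$. Set

$$E_{n+1}=\frac{Ld_n^2/2+\alpha(t_n+\beta\eta_0)d_n}{1-L_0t_{n+1}}.$$

The sequence $d_n$ decreases, by the argument in Lemma 2.1(a), so $d_{n+1}\le t_1\le t_{n+1}$. Since $\beta M\ge1$, (2.26) gives

$$E_{n+1}\le d_{n+1}(1-\alpha t_{n+1})\le\frac{d_{n+1}}{1+\alpha d_{n+1}}. \tag{2.27}$$

From $w_0+(x_1-x_0)=-\alpha_0(w_0)(x_1-x_0)$ and (2.22) we get $\|w_1\|\le E_1$. So take $\tau_0=t_1$ and $\eta=E_1$. By induction, $\tau_n\le t_{n+1}$ and $\delta_n\le d_{n+1}$. In particular, $\delta_n$ decreases.

We next show that $\tau_n+\rho_n\le t_{n+1}$ and $u_n\le E_{n+1}$. Both are equalities for $n=0$. If they hold for $n$, then (2.4) and (2.27) give $u_n\le s_n\le d_{n+1}\le t_{n+1}$. Hence $\tau_{n+1}+\rho_{n+1}\le t_{n+2}$, and

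$$\begin{aligned}
u_{n+1}&=\delta_{n+1}+\pi_n+\pi_{n+1}+\alpha u_ns_n\\
&\le\frac{L\left[(\delta_n+\rho_n)^2+2\rho_{n+1}\delta_{n+1}+\rho_{n+1}^2\right]}{2(1-L_0t_{n+2})}+\alpha u_ns_n\\
&\le\frac{Ls_n^2}{2(1-L_0t_{n+2})}+\alpha t_{n+1}d_{n+1}\le E_{n+2}.
\end{aligned}$$

Thus $\rho_n\le s_n\le d_{n+1}\to0$, which proves (C). Also $\tau^*-\tau_n+\rho_n\le\sum_{k\ge n}s_k\le t^*-t_{n+1}$. Uniqueness and (2.21) follow from $\tau^*\le t^*<1/L_0$. □

**Remark 2.2.** (a) By Lemma 2.1(b), Theorem 2.3 applies with $c=x_0$ and $R=2\eta$ whenever (2.6) holds. For $\alpha=0$, (2.6) is Kantorovich's condition [9]. For $\alpha>0$ the convergence is quadratic.

(b) Theorem 2.1 does not extend to all Banach spaces. Let $L_0=L$, $\tau_0=0$, $2L\eta=1$ and $\alpha>0$, and put $\xi_n=2^nL\rho_n$. Then $\xi_1>0$. While $\xi_n<1$, the inequality $\rho_{n+1}\ge\pi_n$ gives $\xi_{n+1}\ge\xi_n(1+\xi_n)/(1-\xi_n)$. So $\xi_n\ge1$ for some $n$, and (C) fails. By Theorem 2.4, the method can then fail in $\ell^1$, however small $\alpha>0$ is.

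## 3. NUMERICAL EXAMPLES

**Example 3.1.** As in [2], let $F(x)=x^3-\mu$ and $x_0=1$, with $0<\mu<1/2$. After normalization, the constants used there are

$$\eta=\frac{1-\mu}{3},\qquad L_0=3-\mu,\qquad L=2\Big(1+\frac1{L_0}\Big).$$

We keep these constants, so that only the criteria are compared.

Theorem 2.2 of [2] requires $\mu\ge(17-\sqrt{177})/8\approx0.4620$ and $\alpha\eta\le L\eta/2\le1/4$. Our condition $2L_0\eta\le1$ holds for $\mu\ge2-\sqrt{10}/2\approx0.4189$. On this range $L_0\le L$ and $L\eta<0.55<\Psi(3/8)=10/17$. Hence Theorem 2.2 gives convergence for all such $\mu$ whenever $\alpha\eta\le3/8$.

For $\mu=0.49$, the range obtained in [2] is $\alpha\le1.398\ldots$, while (2.14) holds for every $\alpha\le2.33$.

**Example 3.2.** Let $X=Y=C[0,1]$ with the maximum norm, let $x_0=0$, and let

$$F(x)(s)=x(s)-\frac38-s\int_0^1t\,x(t)^2\,dt.$$

Here $\eta=3/8$, $L_0=L=1$ and $\tau^*=1/2$.

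Theorem 2.3 of [2] does not apply for any $\alpha\ge1/2$. Indeed, the necessary inequality $d_2<d_1$ in (2.26) forces $t_1+2\alpha(t_1+\eta)<1$. But $t_1\ge\eta/(1+\alpha\eta)$, so the left side is at least $153/152$.

Condition (2.6) holds for $\alpha\le2/3$, and the test (2.5) goes further. For $\alpha\eta=0.31$,

$$\rho_1\approx0.1685,\qquad \rho_2\approx0.2186,\qquad \rho_3\approx0.2069,\qquad H(\tau^*,\delta_3,0.21)<0.17.$$

So (2.5) holds with $N=3$ and $\bar\rho=0.21$. Theorem 2.3 gives quadratic convergence for all parameters with $\|\alpha_n\|\le0.82$.

For $\alpha\eta=0.32$ the values $\rho_1,\dots,\rho_4$ are approximately $0.1765$, $0.2474$, $0.3174$ and $0.88$, so $\tau_4+\rho_4>1$ and (C) fails. By Theorem 2.4, the exact Banach space threshold for $\alpha\eta$ at $L_0\eta=L\eta=3/8$ lies between $0.31$ and $0.32$.
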